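# How the link function changes the minimax rate in nonparametric additive beta regression

Claude

*Autonomous unpublished manuscript*

**Abstract** Beta regression relates the mean of a fractional response to covariates through a link that is usually required only to be strictly monotonic and twice differentiable. For additive components of smoothness $d$, the available bounds on the squared $L_2$ error have the univariate order $n^{-2d/(2d+1)}$. We determine how far this order can be improved within that class of links. We assume a known link, a design with densities bounded above and below, and a fixed, known number $q$ of components, with $d>1$ and norms bounded away from zero. No improvement is possible if $q=1$ or if the derivative of the link never vanishes. For every link, the minimax risk is of larger order than $n^{-2d/(d+1)}$. Infinitely differentiable links, chosen according to the constants of the function class, reach this limit up to a logarithmic factor when $q=2$, and up to any prescribed divergent factor when $q\ge3$. For an explicit, sufficiently small analytic perturbation of the logit, the exact rates are $n^{-2d/(2d+1)}$, $n^{-3d/(3d+1)}$ and $n^{-6d/(5d+3)}$ for $q=1$, $q=2$ and $q\ge3$, respectively.

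**Keywords** Additive beta regression · Fractional data · Link function · Minimax lower bound · Cusp

## 1 Introduction

Responses that lie in the unit interval, such as body fat percentages and market shares, arise throughout medicine and economics. A standard model for them is the beta regression of Ferrari and Cribari-Neto (2004), in which

$$
Y\mid X\sim \mathrm{Beta}\{\mu\phi,(1-\mu)\phi\},\qquad g(\mu)=\eta(X). \tag{1.1}
$$

Here $\phi>0$ is a precision parameter, and the link $g$ is strictly monotonic and twice differentiable. Fang et al. (2018) took $\eta$ to be a sparse sum of univariate functions of smoothness $d$ and fitted it with splines and the group SCAD penalty. They worked with the logit and allowed other links in its place. Under a condition on the information matrix, their Proposition 1 bounds the squared error of the components by $O_p(n^{-2d/(2d+1)})$ plus a penalty term.

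This rate has a long history. Stone (1985, 1986) showed that additive and generalized additive models can be estimated at the univariate rate. Horowitz and Mammen (2004, 2007) obtained it for known and unknown links with a smooth inverse. It is also the nonparametric term in the theory of sparse additive models (Huang et al. 2010; Raskutti et al. 2012; Haris et al. 2022). Baraud and Birgé (2014) allowed a rough outer function, but their target is the mean, for which roughness weakens the bound.

Smoothness of $g$, however, does not imply smoothness of $g^{-1}$. Where $g'$ vanishes, the inverse has a vertical tangent, or cusp. It is classical that cusps can be located faster than regular parameters (Ibragimov and Has'minskii 1981; Raimondo 1998), and that a planar edge can be estimated at the rate $n^{-d/(d+1)}$ (Korostelev and Tsybakov 1993). The closest work to ours is that of Ray and Schmidt-Hieber (2016), who studied a single function observed through a known singular link. They found pointwise rates as fast as $n^{-d/(d+1)}$, up to logarithms, where the function is near the singular value, and the usual rate elsewhere. In one dimension the gain is therefore local.

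In this paper, we show that additivity can make the gain global and uniform over a Hölder class. For a fixed number $q$ of components with $d>1$ and norms bounded below, and a design with densities bounded above and below, we find the best exponent that any link permits. It is $2d/(2d+1)$ for $q=1$ and $2d/(d+1)$ for every $q\ge2$. We also find the exact minimax rates for a family of analytic links, and these differ for one, two, and three or more components. We know of no earlier result in which a link makes additive components estimable uniformly faster than the univariate rate. The improvement requires dropping the bounded information condition of Fang et al. (2018), and our lower bound shows that it is impossible for the logit itself.

Section 2 introduces the links and outlines the estimators. Section 3 states the results, Sect. 4 gives an example, and Sect. 5 discusses limitations. All proofs are in the Appendix.

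## 2 Models and methodology

We observe $n$ independent copies of $(X,Y)$ from (1.1), with $X\in[0,1]^p$ and

$$
\eta(x)=\beta_0+\sum_{j\in S}f_j(x_j),\qquad |S|=q. \tag{2.1}
$$

The set $S$ is unknown, and $f_j=0$ for $j\notin S$. We call $g$ *admissible* if it is a strictly increasing, twice-differentiable bijection from $(0,1)$ to $\mathbb R$. The link is known, and we write $h=g^{-1}$.

Most of our examples have the following form. Let $\gamma$ be an even, 1-periodic $C^\infty$ function that is nondecreasing on $[0,1/2]$, positive off $\mathbb Z$, and satisfies $\int_0^1\gamma=1$. For $\tau>0$, define the *lattice link*

$$
g(\mu)=G(\operatorname{logit}\mu),\qquad G(z)=\int_0^z\gamma(t/\tau)\,dt. \tag{2.2}
$$

It is admissible. Since $G$ fixes every point of $\tau\mathbb Z$, it differs from the logit by at most $\tau$. For an integer $r\ge1$, let $g_r$ be the real analytic link given by $\gamma(t)\propto\sin^{2r}(\pi t)$, and put $\theta=1/(2r+1)$. Its inverse has a cusp of order $\theta$ at each point of $\tau\mathbb Z$.

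The cusps make the level surfaces $\{\eta=v\}$, $v\in\tau\mathbb Z$, easy to locate. What these surfaces reveal depends on $q$. When $q=1$, they may be just a few points. When $q\ge3$, they are hyperplanes in the coordinates $u_j=f_j(x_j)$. An additive perturbation that vanishes on one hyperplane solves Pexider's equation and is affine (Aczél 1966), and a second hyperplane forces it to be zero. When $q=2$, the perturbation $U(u_1)-U(-u_2)$ vanishes on all the lines $u_1+u_2\in\tau\mathbb Z$ whenever $U$ has period $\tau$, so only part of the gain survives.

For $q\ge3$, these observations lead to the following procedure. Each step uses a separate part of the sample.

**Algorithm 1:**

1. Select $S$ by least squares over a finite net.
2. Find a pilot predictor whose level surfaces are compatible with the data (Lemma 2).
3. Refit each component on short intervals by pairwise tests between polynomials, using observations near the candidate level surfaces (Lemma 4).

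Refitting a pilot locally follows the plan of Horowitz and Mammen (2004), and the tests are combined as in Birgé (2006).

## 3 Asymptotic properties

Write $d=k+\alpha>1$, where $k\ge1$ is an integer and $0<\alpha\le1$. Fix $L>0$, $0<c_f\le L/8$ and $0<C_1\le1\le C_2$. We use the following conditions.

(C1) The number $q$ is fixed and known, and $|\beta_0|\le L$. For $j\in S$, $\int_0^1f_j=0$ and $\|f_j\|_2\ge c_f$.

(C2) The derivatives of $f_j$ of orders $0,\ldots,k$ are bounded by $L$, and $|f_j^{(k)}(s)-f_j^{(k)}(t)|\le L|s-t|^\alpha$.

(C3) Every set of at most $2q$ covariates has a joint density between $C_1$ and $C_2$.

(C4) The dimension satisfies $p\ge q$ and $\log p=o(n)$.

Conditions (C1) and (C2) are uniform versions of the signal and smoothness conditions of Huang et al. (2010) and Fang et al. (2018), with centring under Lebesgue measure. Let $\Theta$ be the class of predictors that satisfy them. For fixed $\phi$, define

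$$
R_n(g,q)=\inf_{\hat f}\ \sup\ E\sum_{j=1}^p\|\hat f_j-f_j\|_2^2,
$$

where the supremum is over $\Theta$ and all designs satisfying (C3).

**Theorem 1** (Lower bounds for all links) *Under conditions (C1)–(C4), every admissible link satisfies the following.*

(i) *If $q=1$, or if $g'$ has no zero, then $\liminf_n n^{2d/(2d+1)}R_n(g,q)>0$.*

(ii) *For every $q$, $n^{2d/(d+1)}R_n(g,q)\to\infty$.*

The proof is in Appendix A. Part (i) covers the logit, probit and complementary log-log links. The next theorem shows that rates strictly between the two bounds occur.

**Theorem 2** (Exact rates) *Under conditions (C1)–(C4), there is a constant $\tau_0=\tau_0(d,L,c_f)>0$ such that, for every $\tau\le\tau_0$ and $r\ge1$,*

$$
R_n(g_r,q)\asymp
\begin{cases}
n^{-2d/(2d+1)}, & q=1,\\
n^{-2d/(2d+2\theta)}, & q=2,\\
n^{-2d/(d+1+2\theta d)}, & q\ge3.
\end{cases}
$$

The proof is in Appendix B. Because $d>1$ and $\theta<1/2$, each rate is polynomially faster than the one above it. Thus, for the same link, adding an unknown component can make all the components easier to estimate. Our last theorem shows that Theorem 1(ii) gives the true limit.

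**Theorem 3** (Attaining the limit) *Assume conditions (C1)–(C4), and let $\tau\le\tau_0$.*

(i) *If $q\ge3$, then for every sequence $K_n\to\infty$ there is a lattice link with $R_n(g,q)=O(K_nn^{-2d/(d+1)})$.*

(ii) *There is an admissible $C^\infty$ link, within $\tau$ of the logit, with $R_n(g,2)=O(n^{-2d/(d+1)}\log^{16}n)$.*

The proof is in Appendix C. The links do not depend on $n$. By part (i), Theorem 1(ii) cannot be strengthened to any fixed rate of divergence when $q\ge3$.

All the lower bounds hold even when $S$ and $\phi$ are known and the design is uniform. The upper bounds use only $0\le Y\le1$ and $E(Y\mid X)=h\{\eta(X)\}$, so the precision may be unknown and may vary with $X$. The estimators also recover $S$ with probability tending to one.

## 4 An example

The simplest of the links is

$$
g_1(\mu)=z-\frac{\tau}{2\pi}\sin\frac{2\pi z}{\tau},\qquad z=\log\frac{\mu}{1-\mu}.
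$$

Table 1 lists its rates for $\tau\le\tau_0$. When $q\ge3$ and $d>3$, the risk for the entire collection of components is $o(n^{-1})$, which is below the regular parametric rate.

**Table 1** Minimax squared error under $g_1$, and the limit over all links

| Smoothness | $q=1$ | $q=2$ | $q\ge3$ | Limit for $q\ge2$ |
|---|---|---|---|---|
| $d=2$ | $n^{-4/5}$ | $n^{-6/7}$ | $n^{-12/13}$ | $n^{-4/3}$ |
| $d=3$ | $n^{-6/7}$ | $n^{-9/10}$ | $n^{-1}$ | $n^{-3/2}$ |
| $d=4$ | $n^{-8/9}$ | $n^{-12/13}$ | $n^{-24/23}$ | $n^{-8/5}$ |

## 5 Discussion

The univariate rate is the usual benchmark for additive models. Under (C1)–(C4), it cannot be improved for the familiar links, but the standard definition of a link leaves room for a polynomial improvement whose largest exponent we have determined.

The faster rates concern the components and require the singular link to be the true one. They cannot be obtained by fitting such a link to data generated under the logit. Our estimators use the constants of the class, several require exhaustive search, and we do not claim that group SCAD attains their rates. If the components are centred under the unknown design distribution, estimating the centring constants adds $O(n^{-1})$ to the upper bounds. We have not treated $d\le1$, and we do not know whether a logarithmic factor is needed in Theorem 3(ii).

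## Appendix

Throughout, $n$ is large. The constants $c,C>0$ may depend on the link, on $\phi$ and on the constants in (C1)–(C3), but not on $n$, $p$ or $\eta$. Put $B=(q+1)L$, so that $|\eta|\le B$. Lebesgue measure is written $|A|$. Every admissible $g$ is locally Lipschitz, so $|h(s)-h(t)|\ge c|s-t|$ on compact sets.

### Appendix A: The proof of Theorem 1

Take the uniform design, $S=\{1,\ldots,q\}$ and $\beta_0=0$. Let $f^0(x)=(L/2)(x-1/2)$, so that $\|f^0\|_2=L/\sqrt{48}>c_f$.

For fixed $\phi$, the beta laws form an exponential family in $\mu$ with a smooth log-partition function. Their Kullback–Leibler divergence is therefore at most $C(\mu-\mu')^2$ on compact subsets of $(0,1)$. Assouad's lemma (Tsybakov 2009, Theorem 2.12) then takes the following form. Suppose that $\eta_\omega\in\Theta$, $\omega\in\{0,1\}^N$, have first components $f^0+\varepsilon\sum_m\omega_m\psi_m$, where the $\psi_m$ have disjoint supports and $\sum_m\|\psi_m\|_2^2\ge c$. Define

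$$
\Delta=\max\int\{h(\eta_\omega)-h(\eta_{\omega'})\}^2dx,
$$

the maximum being over pairs that differ in one place. Then

$$
n\Delta\le C\quad\Longrightarrow\quad R_n\ge c'\varepsilon^2. \tag{A.1}
$$

Fix a nonzero $C^\infty$ function $\psi$ supported in $(0,1)$, with $\int\psi=0$ and $|\psi|\le1$. Let $\psi_m(x)=\psi(x/\ell-m)$ for $0\le m<\lfloor1/\ell\rfloor$, let $\varepsilon=c_0\ell^d$, and set the other components equal to $f^0$. For small $c_0$ and $\ell$, all these predictors belong to $\Theta$.

*Part (i).* If $g'$ has no zero, then $h$ is locally Lipschitz and $\Delta\le C\ell\varepsilon^2$. For a general link, $g'$ is continuous and does not vanish identically on any interval. Hence $h$ is Lipschitz on some interval inside the range of $f^0$. If $q=1$, keep only the bumps supported in the preimage of the middle half of that interval, and the same bound holds. In both cases, take $\ell=n^{-1/(2d+1)}$ in (A.1).

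*Part (ii).* By part (i), we may assume $q\ge2$. Integrating first over $x_2$ gives

$$
\Delta\le C\ell\,\Omega(\varepsilon),\qquad
\Omega(\varepsilon)=\int_{-B}^B\{h(t+\varepsilon)-h(t-\varepsilon)\}^2dt. \tag{A.2}
$$

Since $h$ is a continuous distribution function, the increment in braces is nonnegative, has integral at most $2\varepsilon$, and tends to zero uniformly. Thus $\Omega(\varepsilon)=o(\varepsilon)$. For any fixed $K$, the choice $\varepsilon=Kn^{-d/(d+1)}$ gives $n\Delta\to0$. Hence $\liminf_n n^{2d/(d+1)}R_n\ge c'K^2$, with $c'$ independent of $K$. ∎

### Appendix B: The proof of Theorem 2

For a lattice link, define $\rho(t)=G^{-1}\{\min(t,\tau/2)\}$ for $t\ge0$. Since $G$ is convex on $[0,\tau/2]$ and fixes its endpoints, $\rho$ is concave and nondecreasing, and $t\le\rho(t)\le\tau/2$ for $t\le\tau/2$. Concavity, symmetry and periodicity give, on compact sets,

$$
|h(s)-h(t)|\le C\rho(|s-t|),\qquad |h(v\pm t)-h(v)|\ge c\rho(t)\quad(v\in\tau\mathbb Z). \tag{B.1}
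$$

Let $D(t)$ be the distance from $t$ to $\tau\mathbb Z$. For $g_r$, we have $G(z)\asymp z^{2r+1}$, $G'(z)\asymp z^{2r}$ and $|G''(z)|\le Cz^{2r-1}$ on $[0,\tau/2]$. Therefore, on compact sets,

$$
\rho(t)\asymp t^\theta,\qquad h'\asymp D^{\theta-1},\qquad |h''|\le CD^{\theta-2}. \tag{B.2}
$$

Next we fix $\tau_0$. A component $f$ satisfying (C1) and (C2) has a zero and has $\|f\|_\infty\ge c_f$, so $|f'|\ge c_f$ somewhere. Since $d>1$, the derivatives of all such components are equicontinuous. Hence $f$ has a *steep interval*, on which $|f'|\ge c_f/2$ and whose image has length at least $\lambda=\lambda(d,L,c_f)\in(0,L]$. We set $\tau_0=\lambda/14$.

#### B.1 Lower bounds

The case $q=1$ is Theorem 1(i). For $q\ge3$, (B.1) and (B.2) give

$$
\Omega(\varepsilon)\le C\varepsilon^{1+2\theta}+C\varepsilon^2\int_\varepsilon^\tau t^{2\theta-2}dt\le C\varepsilon^{1+2\theta}.
$$

Apply (A.1) and (A.2) with $\ell=n^{-1/(d+1+2\theta d)}$.

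For $q=2$, let $\ell=\tau/N$, $\varepsilon=c_0\ell^d$ and

$$
U_\omega(u)=\varepsilon\sum_{m=0}^{N-1}\omega_m\sum_{i\in\mathbb Z}\psi\{(u-i\tau)/\ell-m\}.
$$

Omit the at most two indices $m$ having a bump interval that contains $L/4$ or $-L/4$ in its interior. Set $f_1=f^0+U_\omega(f^0)$ and $f_2=f^0-U_\omega(-f^0)$. These functions have integral zero and satisfy (C1) and (C2). Since $\tau\le L/2$, every remaining index contributes at least one complete bump.

With $u=f^0(x_1)$ and $t=f^0(x_1)+f^0(x_2)$, we have $\eta_\omega=t+U_\omega(u)-U_\omega(u-t)$. Periodicity and $\varepsilon=o(\ell)$ imply

$$
|\eta_\omega-t|\le C\varepsilon\min\{1,D(t)/\ell\}\le D(t)/2.
$$

For fixed $t$, neighbouring predictors differ on a set of $u$ of measure $O(\ell)$. By (B.2),

$$
\Delta\le C\ell\varepsilon^2\int_0^\tau s^{2\theta-2}\min(1,s^2/\ell^2)\,ds\le C\varepsilon^2\ell^{2\theta}.
$$

Taking $\ell\asymp n^{-1/(2d+2\theta)}$ in (A.1) proves the bound.

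#### B.2 Selection and the pilot

For the upper bounds, split the sample into a bounded number of equal blocks, whose size we again call $n$. Each step uses a new block and is analysed conditionally on the earlier ones. "With high probability" means with probability $1-O(n^{-2})$, uniformly over the model. If a step is undefined, return zero. Final estimates are truncated to $[-L,L]$, so exceptional events add only $O(n^{-2})$ to the risk.

**Lemma 1** *For every admissible link, there is a selector with $\Pr(\hat S\ne S)\le Cp^qe^{-cn}$.*

*Proof* If $\eta,\eta'\in\Theta$ have different supports, orthogonality gives $\int(\eta-\eta')^2\ge c_f^2$. By (C3), $E\{h(\eta)-h(\eta')\}^2\ge c_1>0$. By the Arzelà–Ascoli theorem, there is a set of $O(p^q)$ predictors in $\Theta$ whose means approximate every $h(\eta)$ uniformly within $(c_1/2)^{1/2}$. Choose the one with the smallest residual sum of squares. The expected squared residual of a candidate with the wrong support exceeds that of the best candidate by at least $c_1/2$. Hoeffding's inequality and a union bound finish the proof. ∎

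By (C4), we may now assume that $S=\{1,\ldots,q\}$ is known, and restrict $\Theta$ accordingly. For a pilot $\tilde\eta$, define the mismatch set

$$
M_v=\{x:\min(\eta,\tilde\eta)\le v-3\varepsilon,\ \max(\eta,\tilde\eta)\ge v+3\varepsilon\}.
$$

**Lemma 2** *Let $\mathcal V$ be a finite set of levels with $|h(v\pm\varepsilon)-h(v)|\ge a$. Let $\mathcal Q$ be a finite family of boxes, on each of which $\Theta$ has a uniform $\varepsilon$-net of size at most $N$. Put $H=\log(n^2N^2\,\#\mathcal V\,\#\mathcal Q)$. There is an estimator $\tilde\eta\in\Theta$ such that, with high probability,*

$$
|M_v\cap Q|\le CH/(na^2)\qquad\text{for all }v\in\mathcal V,\ Q\in\mathcal Q.
$$

*Proof* Consider all pairs $(A,v)$ with $A=\{x\in Q:\eta'\le v-2\varepsilon,\ \eta''\ge v+2\varepsilon\}$, where $\eta',\eta''$ belong to the net on $Q$. Let $T=4a\sum_i\{Y_i-h(v)\}1_A(X_i)$.

Suppose that $\eta\le v-\varepsilon$ on $A$. Hoeffding's lemma gives $E[e^{4a\{Y-h(v)\}}\mid X]\le e^{-2a^2}$ on $A$. Since $a\le1/2$, it follows that $Ee^T\le\exp\{-na^2\Pr(A)\}$. The opposite case is symmetric. By Markov's inequality, with probability at least $1-n^{-2}$, all pairs satisfy

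$$
\begin{aligned}
T&\le H-na^2\Pr(A)&&\text{if }\eta\le v-\varepsilon\text{ on }A,\\
-T&\le H-na^2\Pr(A)&&\text{if }\eta\ge v+\varepsilon\text{ on }A.
\end{aligned} \tag{B.3}
$$

Choose $\tilde\eta\in\Theta$ such that $T\le H$ whenever $\tilde\eta\le v-\varepsilon$ on $A$, and $-T\le H$ whenever $\tilde\eta\ge v+\varepsilon$ on $A$. On the event (B.3), the true predictor qualifies. There are only finitely many patterns of constraints, so the choice can be made from a fixed finite set.

If one of $\eta,\tilde\eta$ is at most $v-\varepsilon$ on $A$ and the other is at least $v+\varepsilon$, adding the two relevant inequalities gives $na^2\Pr(A)\le2H$. By approximating $\eta$ and $\tilde\eta$ from the net, we cover $M_v\cap Q$ with two such sets. Now use (C3). ∎

We use the pilot to change coordinates. Let $\zeta_j$ lie within $\tau$ of the midpoint of the image of a steep interval of $\tilde f_j$, chosen so that $v_0=\tilde\beta_0+\sum_j\zeta_j\in\tau\mathbb Z$. On these intervals, $u_j=\tilde f_j(x_j)-\zeta_j$ covers $[-6\tau,6\tau]$, and

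$$
\tilde\eta=v_0+\sum_ju_j,\qquad \delta(u):=\eta-\tilde\eta=\delta_0+\sum_j\delta_j(u_j).
$$

The Jacobians are bounded above and below. By the inverse function theorem, the $\delta_j$ have bounded Hölder norms of order $d$.

Let $\Gamma_v=\{u\in[-5\tau,5\tau]^q:\sum_ju_j=v\}$, and let $e_1$ be the first unit vector. For $u\in\Gamma_v$ and $0<b\le\tau$,

$$
\min\{|\delta(u)|,b\}\le C\varepsilon+C\,\big|\{t\in[-b,b]:u+te_1\in M_{v_0+v}\}\big|. \tag{B.4}
$$

Indeed, $\eta$ is Lipschitz in $u_1$ with constant $\Lambda=2L/c_f$. If $\delta(u)>0$, then $u-te_1\in M_{v_0+v}$ whenever $3\varepsilon\le t\le\min[b,\{\delta(u)-3\varepsilon\}/\Lambda]$. The case $\delta(u)<0$ is symmetric.

#### B.3 From level surfaces to components

The next lemma is a quantitative form of the Pexider argument in Sect. 2.

**Lemma 3** *Let $q\ge3$, and suppose that $\int_{\Gamma_0}|\delta|+\int_{\Gamma_\tau}|\delta|\le\varepsilon$. Then each $\delta_j$ is within $C\varepsilon$ of a constant in $L_1[-\tau,\tau]$.*

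*Proof* Rescale so that $\tau=1$. Let $x,y,z\in[-1,1]$, and let $|u_j|\le1/q$ for $j\ge4$. The points with first two coordinates $(x,z)$ and $(y,z+x-y)$ lie in $\Gamma_0$ for the same third coordinate. The difference of the values of $\delta$ at these points is

$$
\mathcal E(x,y,z)=\delta_1(x)-\delta_1(y)+\delta_2(z)-\delta_2(z+x-y).
$$

Integrating over all the free variables gives $\int_{[-1,1]^3}|\mathcal E|\le C\varepsilon$.

Let $\chi$ be a smooth probability density supported in $(-1,1)$, and define the smooth function

$$
\Phi(x)=\iint\{\delta_1(y)-\delta_2(z)+\delta_2(z+x-y)\}\chi(y)\chi(z)\,dy\,dz.
$$

Integration by parts and $\int\chi'=0$ give

$$
\delta_1-\Phi=\iint\mathcal E\,\chi(y)\chi(z)\,dy\,dz,\qquad
\Phi''=\iint\mathcal E\,\chi'(y)\chi'(z)\,dy\,dz.
$$

Both functions have $L_1[-1,1]$ norm at most $C\varepsilon$. Thus $\delta_1$, and by symmetry each $\delta_j$, is within $C\varepsilon$ of an affine function in that norm.

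The coordinate marginals of surface measure on $\Gamma_v$ have bounded densities. Hence the sum of $\delta_0$ and these affine functions has $L_1$ norm at most $C\varepsilon$ on $(\Gamma_0\cup\Gamma_1)\cap[-1,1]^q$. An affine function that vanishes on open pieces of two distinct parallel hyperplanes is zero. By equivalence of norms in finite dimensions, all the slopes are $O(\varepsilon)$. ∎

Lemma 3 controls only an average error on part of the domain. The next lemma recovers each component on all of $[0,1]$ in squared error.

**Lemma 4** *Let $\varepsilon\to0$. A new block of data yields estimates with $E\|\hat f_j-f_j\|_2^2\le C\varepsilon^2$ in each of the following cases.*

(a) *$q=1$ and $n\varepsilon^{2+1/d}\ge c$.*

(b) *$q\ge3$, the link is a lattice link, $n\varepsilon^{1+1/d}\rho(\varepsilon)^2\ge c$, and each $\delta_j$ is within $C\varepsilon$ of a constant in $L_1[-\tau/2,\tau/2]$.*

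(c) *$q=2$, each $\delta_j$ is uniformly within $C\varepsilon$ of a constant on $[-\tau/2,\tau/2]$, and $n\varepsilon^{1+1/d}\{h(v\pm\varepsilon)-h(v)\}^2$ is bounded away from zero for each $v\in\tau\mathbb Z$.*

*Proof* Fix $j$. In cases (b) and (c), use only observations whose other coordinates lie in the steep intervals with $|u_l|\le\tau/2$. For these, and for every $x_j\in[0,1]$,

$$
\eta=F(x_j)+V+e,\qquad V=\sum_{l\ne j}u_l,\qquad e=\sum_{l\ne j}\{\delta_l(u_l)-c_l\}.
$$

Here the $c_l$ are the constants in the hypothesis, and $F-f_j$ is a bounded constant. In case (a), put $F=\eta$. It suffices to estimate $F$ and subtract the integral of the estimate.

Partition $[0,1]$ into intervals $J$ of length $\ell=1/\lceil\varepsilon^{-1/d}\rceil$, and write $\|\cdot\|_J$ for the supremum norm on $J$. Let $\mathcal P$ consist of the polynomials of degree at most $k$ in $(x_j-\min J)/\ell$ whose coefficients lie in $\varepsilon\mathbb Z$ and are bounded by a large constant. By Taylor's theorem, some $P^*\in\mathcal P$ satisfies $\|P^*-F\|_J\le C_0\varepsilon$.

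*Pairwise tests.* Suppose that $P,P'\in\mathcal P$ have $\|P-P'\|_J=t\varepsilon$ with $t\ge t_0$, a large constant. We construct a test that errs with probability at most $e^{-ct}$ when one of the two is $P^*$. By Markov's inequality for polynomials, after exchanging their names if necessary, $P'-P\ge t\varepsilon/2$ on an interval $J'\subset J$ of length at least $c\ell$. The test prefers $P$ when $\sum_iW(X_i,Y_i)<0$, for a function $W$ defined below.

In case (a), take $W=[Y-h\{(P+P')/2\}]1_{J'}$. Its mean has the correct sign and magnitude at least $ct\varepsilon\Pr(J')$. Bernstein's inequality bounds the error by $\exp(-cn\ell t^2\varepsilon^2)\le e^{-ct}$.

In cases (b) and (c), let $s=c_2t\varepsilon$, where $c_2\le1/16$ is small enough that $s\le\tau/2$ for all pairs. Put $m=(P+P')(x_j)/2+V$, and let $v=v(x)$ be a point of $\tau\mathbb Z$ nearest to $m$. Within the retained region, define

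$$
A=\{x_j\in J',\ |m-v|\le s\},\qquad W=\{Y-h(v)\}1_A.
$$

When all the other coordinates are fixed, the last constraint confines any one $u_l$ to a set of length $2s$. Therefore

$$
\Pr(A)\asymp|J'|s,\qquad E(|e|1_A)\le C\varepsilon\Pr(A). \tag{B.5}
$$

The second bound is immediate in case (c). In case (b), treat the $l$th term of $e$ by integrating first over a coordinate other than $j$ and $l$.

If $P=P^*$ and $t_0$ is large, then on $A$,

$$
\eta\le m-t\varepsilon/4+C_0\varepsilon+e\le v-2s+e.
$$

In case (b), (B.1) and the concavity of $\rho$ give

$$
h(\eta)-h(v)\le-c\rho(s)+C\rho(|e|)1_{\{|e|>s\}}\le-c\rho(s)+C\rho(s)|e|/s.
$$

By (B.5), $EW\le-a\Pr(A)$ with $a=c\rho(\varepsilon)$ once $t_0$ is large. In case (c), $|e|\le s$, so the same bound holds with $a$ equal to the smallest $|h(v\pm\varepsilon)-h(v)|$ over the boundedly many possible levels. If $P'=P^*$, the signs are reversed. Since $|W|\le1_A$, Bernstein's inequality bounds the error by $\exp\{-cna^2\Pr(A)\}\le e^{-ct}$.

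*Combining the tests.* Let $\mathcal D(P)$ be the largest distance from $P$ to a polynomial preferred to it, or zero if there is none. Let $\hat P$ minimize $\mathcal D$. If $\hat P$ and $P^*$ were compared, their distance is at most $\max\{\mathcal D(\hat P),\mathcal D(P^*)\}=\mathcal D(P^*)$. Only $O(t^{k+1})$ members of $\mathcal P$ lie within $t\varepsilon$ of $P^*$ for $t\ge1$, so

$$
E\|\hat P-P^*\|_J^2\le t_0^2\varepsilon^2+\sum_{P\in\mathcal P}\|P-P^*\|_J^2\,e^{-c\|P-P^*\|_J/\varepsilon}\le C\varepsilon^2.
$$

Integrating over the intervals $J$ proves the lemma. ∎

#### B.4 Upper bounds for $q=1$ and $q\ge3$

For $q=1$, apply Lemma 4(a) with $\varepsilon=n^{-d/(2d+1)}$.

For $q\ge3$ and any lattice link, define $\varepsilon=\varepsilon_n$ by

$$
n\varepsilon_n^{1+1/d}\rho(\varepsilon_n)^2=1. \tag{B.6}
$$

Then $cn^{-d/(d+1)}\le\varepsilon_n\le n^{-d/(3d+1)}$. A Hölder ball of order $d$ on $[0,1]$ has a uniform $\varepsilon$-net of logarithmic size $O(\varepsilon^{-1/d})$ (Kolmogorov and Tikhomirov 1961). We can therefore apply Lemma 2 with the single box $[0,1]^q$, the levels $\tau\mathbb Z\cap[-B,B]$, $a=c\rho(\varepsilon)$ and $H\le C\varepsilon^{-1/d}$. This gives $|M_v|\le C\varepsilon$.

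Since $\delta$ is bounded, integrating (B.4) with $b=\tau$ gives $\int_{\Gamma_v}|\delta|\le C\varepsilon$ for $v=0,\tau$. Lemmas 3 and 4(b) now show that

$$
R_n(g,q)\le C\varepsilon_n^2. \tag{B.7}
$$

For $g_r$, we have $\varepsilon_n\asymp n^{-d/(d+1+2\theta d)}$, as required.

#### B.5 Upper bound for $q=2$

We estimate the detail of a component at scale $b$ from observations at distance of order $b$ from a cusp. Choose dyadic numbers $\ell_*\asymp n^{-1/(2d+2\theta)}$ and $w\asymp\ell_*/\log n$. Then $nw^2$ grows polynomially.

*Quadrature.* Partition $[0,1]^2$ into squares of side $w$. By Bernstein's inequality, with high probability every square contains $O(nw^2)$ design points, and the Gram matrix of its rescaled monomials of degree at most $k$ has smallest eigenvalue at least $cnw^2$. Condition on such a design.

Let $\Psi$ be bounded and supported on a union $Q$ of squares. Integrating $\Psi$ against the squarewise least squares polynomial fit to values $Z_i$ gives a statistic $\sum_iW_iZ_i$, with

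$$
|W_i|\le\frac{C\|\Psi\|_\infty}{n}1_Q(X_i),\qquad
\Big|\sum_iW_i\eta(X_i)-\int\Psi\eta\Big|\le C\|\Psi\|_\infty|Q|w^d. \tag{B.8}
$$

The second bound holds because the fit reproduces Taylor polynomials.

*One coefficient.* Suppose that an earlier estimate, not necessarily in $\Theta$, satisfies $\|\tilde\eta-\eta\|_\infty\le s$. Fix a dyadic $b_0\le1$ with $(4+4L)b_0\le\tau/2$. Let $b$ be dyadic with $\max(s,\ell_*)\le b\le b_0$, and let $J$ be an interval of length $b$ aligned with the squares. There is a dyadic interval $J'$ of length $b$ such that

$$
2b\le D(\tilde\eta)\le(4+4L)b\quad\text{on }J\times J'. \tag{B.9}
$$

To see this, fix $x_1\in J$. The range of $f_2$ is longer than $\tau$, so some $x_2$ has $\eta(x_1,x_2)\in\tau\mathbb Z+(3+2L)b$. The dyadic interval containing $x_2$ works, because $\eta$ changes by at most $2Lb$ on the box.

Choose any $J'$ satisfying (B.9), and on $J\times J'$ set

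$$
Z_i=\tilde\eta(X_i)+\frac{Y_i-h\{\tilde\eta(X_i)\}}{h'\{\tilde\eta(X_i)\}}.
$$

By (B.2) and Taylor's theorem, $E(Z_i\mid X_i)=\eta(X_i)+O(s^2/b)$, and $Z_i$ is within $Cb^{1-\theta}$ of this mean.

Let $\psi$ be supported on $J$, with $|\psi|\le C$ and $\int\psi=0$. For $\Psi=b^{-2}\psi(x_1)1_{J'}(x_2)$, we have $\int\Psi\eta=b^{-1}\int\psi f_1$. By (B.8), we estimate this coefficient with bias $O(w^d+s^2/b)$ and with sub-Gaussian noise of scale $O\{(nb^{2\theta})^{-1/2}\}$.

*One round.* Let $\Pi_b$ be the $L_2$ projection on piecewise polynomials of degree at most $k$ over dyadic intervals of length $b$. On each such interval, $(\Pi_{b/2}-\Pi_b)f_1$ is a sum of $k+1$ terms $(b^{-1}\int\psi f_1)\psi$, with $\psi$ as above (Alpert 1993). Since $\int f_1=0$, the coarse part $\Pi_{b_0}f_1$ is determined by integrals against finitely many bounded functions of integral zero. Each of those is a finite sum of bounded functions of integral zero supported on intervals of length $b_0$ with endpoints in $(b_0/2)\mathbb Z$.

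We can therefore estimate $\Pi_\ell f_1$, where $\ell$ is the smallest dyadic number at least $\max\{\ell_*,s^{2/(d+1)}\}$. Note that $\ell\ge s$ for small $s$, because $d>1$. Adding the approximation error and summing over scales bounds the root mean squared error by

$$
C\{\ell^d+w^d\log n+s^2/\ell+(n\ell^{2\theta})^{-1/2}\}\le C\ell^d.
$$

With high probability, the uniform error is at most $C\ell^d\sqrt{\log n}$. The same holds for $f_2$. To estimate $\beta_0$ equally well, let $\Psi$ be the normalized indicator of one box at scale $b_0$, and subtract the averages of the fitted components.

*Iteration.* One round replaces $s$ by $C\sqrt{\log n}\max\{\ell_*^d,s^{2d/(d+1)}\}$. To start, average $Y$ over squares of side of order $n^{-1/4}$, truncate to $[h(-B),h(B)]$, and apply $g_r$. Since $h(\eta)$ is Hölder of order $\theta$, this gives $s=O(n^{-\theta/4})$ with high probability.

Because $2d/(d+1)>1$, a bounded number of rounds gives $s=O(\ell_*^d\sqrt{\log n})$. The next round has $\ell=\ell_*$, and its mean squared error is $O(\ell_*^{2d})$. This completes the proof of Theorem 2. ∎

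### Appendix C: The proof of Theorem 3

*Part (i).* Choose increasing integers $n_i$ such that $K_n^{-1/4}\le\tau/(i+1)$ for all $n\ge n_i$. For $i\ge3$, let $\gamma_i$ be smooth, even, 1-periodic and nondecreasing on $[0,1/2]$, and let it vanish there exactly on $[0,1/i]$.

Take $\gamma\propto\sum_ic_i\gamma_i$ with $c_i>0$. On $[0,1/i]$, only the terms with index above $i$ contribute. If the $c_i$ decrease fast enough, then $\gamma$ is $C^\infty$ and $G(\tau/i)\le1/n_i$ for all $i\ge3$. For $n_i\le n<n_{i+1}$, it follows that

$$
\rho(1/n)\ge\tau/(i+1)\ge K_n^{-1/4}.
$$

Since $\varepsilon_n\ge1/n$ for large $n$, (B.6) gives $\varepsilon_n^2\le K_nn^{-2d/(d+1)}$. Now apply (B.7).

*Part (ii).* We add cusps at dyadic offsets to rule out the periodic perturbations of Sect. B.1. Let

$$
\xi(z)=\frac{e^{-1/z}}{e^{-1/z}+e^{-1/(1-z)}}.
$$

This extends to a smooth increasing bijection of $[0,1]$ whose derivatives all vanish at both ends. It satisfies $\xi(1-z)=1-\xi(z)$ and $\xi^{-1}(t)\ge1/\{2+\log(1/t)\}$.

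For $i\ge1$, let $G$ map $[\tau/(i+1),\tau/i]$ onto $[\tau2^{-i},\tau2^{1-i}]$ by an affinely rescaled copy of $\xi$. Put $G(0)=0$ and $G(z+\tau)=G(z)+\tau$. The $m$th derivative on the $i$th piece is $O(2^{-i}i^{2m})$, so $G$ is $C^\infty$. Thus $g=G\circ\operatorname{logit}$ is admissible and within $\tau$ of the logit.

Set $\varepsilon=(\log^7n/n)^{d/(d+1)}$ and $\ell=1/\lceil\varepsilon^{-1/d}\rceil$. Let $I=O(\log n)$ be the largest integer with $\tau2^{-I}\ge2\varepsilon$, and let $\mathcal O=\{0\}\cup\{\tau2^{-i}:1\le i\le I\}$. The pieces of $G$ adjacent to a nonzero offset have length at least $cI^{-2}$, and $G^{-1}(\varepsilon)\ge\tau/(I+3)$. With the bound on $\xi^{-1}$, this gives

$$
|h(v\pm\varepsilon)-h(v)|\ge a:=c/\log^3n
$$

for all $v\in\tau\mathbb Z+\mathcal O$ in any fixed compact set.

Apply Lemma 2 to these levels and to the grid of squares of side $\ell$. Rounded Taylor polynomials give nets of polynomial size on each square, so $H=O(\log n)$. With high probability,

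$$
|M_v\cap Q|\le C\log^7n/n\le C\varepsilon\ell.
$$

Fix $v\in\mathcal O$, and integrate (B.4), with $b=\ell$, over any segment of $\Gamma_v$ of length $\ell$. The region involved meets $O(1)$ squares, so the integral of $\min(|\delta|,\ell)$ is at most $C\varepsilon\ell$. Since $\varepsilon=o(\ell)$, the segment contains a point where $|\delta|\le C\varepsilon$.

Within distance $O(\ell)$ of any point of $\Gamma_v$, we can therefore find $k+1$ such points that are at least $\ell$ apart. Along the line, $\delta$ is within $O(\ell^d)=O(\varepsilon)$ of its Taylor polynomial on this neighbourhood. Lagrange interpolation of that polynomial shows that $|\delta|\le C\varepsilon$ on all of $\Gamma_v$.

Comparing $\Gamma_0$ with $\Gamma_{\tau2^{-i}}$ now yields

$$
|\delta_j(u+\tau2^{-i})-\delta_j(u)|\le C\varepsilon\qquad(|u|\le\tau,\ 1\le i\le I,\ j=1,2).
$$

Starting from $-\tau/2$, at most $I$ such steps reach any point of $[-\tau/2,\tau/2]$ to within $4\varepsilon$. Since $\delta_j$ is Lipschitz, its oscillation on that interval is $O(\varepsilon\log n)$. Lemma 4(c), applied with $\varepsilon\log n$ in place of $\varepsilon$, gives

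$$
R_n(g,2)\le C\varepsilon^2\log^2n\le Cn^{-2d/(d+1)}\log^{16}n.\qquad ∎
$$
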